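# A Short Proof of Existence and Identifiability for the SLIDE Decomposition of Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SLIDE model of Gaynanova and Li splits the signal in multi-view data into shared, partially-shared and individual components with orthonormal scores. Their main theorem states that every signal has such a decomposition with full-rank loading blocks, and gives conditions under which it is unique. The original proof extracts the components sequentially over subsets of the views, and identifies their numbers from a system of rank equations. We give a simpler proof of the full theorem, for any number of views, that needs neither step. For existence, we show that a sparsest factorization of the signal already has the required property, since otherwise a single rotation would make it sparser. For identifiability, we show that the sharing patterns are the binary expansions of the non-zero eigenvalues of one matrix computed from the signal.

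## 1 Introduction

When several sets of measurements, or views, are taken on the same samples, a latent source of variation may affect all of the views, some of them, or only one. Linked component models express these possibilities through matrix factorizations. JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018) separate shared from individual components. SLIDE (Gaynanova and Li, 2017, 2019) allows components for every subset of the views, and keeps all scores orthonormal. Its interpretation rests on Theorem 1 of Gaynanova and Li (2017), whose proof faces two difficulties.

The first difficulty is existence. The components assigned to a subset of views must have linearly independent loadings in each of those views, which the singular value decomposition of the signal does not guarantee. Gaynanova and Li extract individual, then partially-shared, then shared scores, updating residual matrices at each step. They present the construction for three views, and the verification is left largely to the reader. Our first contribution replaces this construction by an extremal choice: any factorization with the fewest non-zero loading vectors will do. There are no residuals to track and no subsets to order.

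The second difficulty is to show that the signal determines the number of components of each type. For $d$ views, the original argument extends the linear independence hypothesis to every subset of views, derives one rank equation per subset, and relies on unique solvability of the resulting $2^d-1$ equations. A separate argument then recovers the score subspaces. Our second contribution is one identity that gives the numbers and the subspaces together.

In summary, we prove (i) existence by one rotation, and (ii) identifiability by reading off eigenspaces. The proof uses only elementary linear algebra, and no result from the multi-view literature.

### 1.1 Notation

We write $\mathrm{col}(A)$ and $\ker(A)$ for the column space and null space of a matrix $A$, $\|v\|_2$ for the Euclidean norm, and $I$ for an identity matrix. The set of non-zero vectors in $\{0,1\}^d$ is $\mathcal B_d$, and its elements are called patterns. For a binary matrix $S$, the number of ones in $S$ is $|S|$. Matrices with no columns are allowed, and empty sums are zero.

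### 1.2 Paper Organization

Section 2 describes the model, relates our argument to earlier work, and states the theorem. Section 3 contains a brief discussion. Appendix A explains the sense in which uniqueness holds. The proofs are in Appendix B, and the whole proof of the theorem is Section B.1.

## 2 The SLIDE Model

Let $X=[X_1\ \dots\ X_d]=Z+E$ be the concatenation of $d$ views on $n$ samples, with noise $E$ and signal $Z=[Z_1\ \dots\ Z_d]$. Here $Z_i\in\mathbb R^{n\times p_i}$ and $p=\sum_i p_i$. The results concern only $Z$, on which we make no assumptions.

**Definition 1.** *A SLIDE decomposition of $Z$ is a factorization*

$$Z=UV^\top,\qquad U\in\mathbb R^{n\times r},\quad U^\top U=I,\quad V=[V_1^\top\ \dots\ V_d^\top]^\top,\quad V_i\in\mathbb R^{p_i\times r},\tag{1}$$

*for some $r\ge 0$, in which $V$ has no zero column. Its structure matrix $S\in\{0,1\}^{d\times r}$ has $s_{ij}=1$ exactly when column $j$ of $V_i$ is non-zero. A decomposition is sparsest if no decomposition of $Z$ has smaller $|S|$.*

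A zero column of $V$ can always be deleted together with the matching column of $U$. Following Gaynanova and Li, we therefore exclude such columns, and identify structure matrices that differ only in column order.

The columns $u_j$ of $U$ are the scores, and the columns $v_j=Z^\top u_j$ of $V$ are the loadings. Column $j$ of $S$ is the pattern of component $j$, and lists the views in which that component is present. For $b\in\mathcal B_d$, let $U_b$, $V_b$ and $V_{i,b}$ consist of the columns of $U$, $V$ and $V_i$ with pattern $b$. In particular, $V_{i,b}=0$ whenever $b_i=0$.

### 2.1 Connections to Earlier Arguments

The closest work is the original proof (Gaynanova and Li, 2017, Appendix B.1). The journal version (Gaynanova and Li, 2019) also uses a sequential construction; for this we rely on its restatement by Yi et al. (2023). Later models of partial sharing likewise proceed through the subsets of views, by recursion in Yi et al. (2023) and by induction in Prothero et al. (2024). Both allow non-orthogonal scores, so they do not give the existence statement below. Li et al. (2026) state an analogue of the theorem for random latent variables, whose proof we have not examined.

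Our ingredients have precedents. Rotating loadings to create zeros goes back to simple structure in factor analysis (Thurstone, 1947), and was applied to linked data by Schouteden et al. (2013). Gaynanova and Li rotate within a pattern in the last step of their fitting algorithm. Our minimality argument is modeled on the familiar fact that a shortest expression of a matrix as a sum of outer products has linearly independent factors.

For identifiability, Gaynanova and Li already observe that, under their hypothesis, the scores present in a view span its column space. They use this after the rank equations, to isolate $U_bV_b^\top$ by a product of projections, and they finish with uniqueness of singular vectors. We keep that observation and that final step, and prove both below. The spectrum of an average of projections is used by Feng et al. (2018), and that of a product by Sergazinov et al. (2024). Separating joint eigenspaces by one linear combination is classical; see He and Kressner (2024). To our knowledge, what is new here is the extremal proof of existence and the direct recovery of $S$ without rank equations.

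### 2.2 Model Existence and Identifiability

The theorem involves three conditions on a SLIDE decomposition.

- **(C1)** For every $b\in\mathcal B_d$ and every $i$ with $b_i=1$, the columns of $V_{i,b}$ are linearly independent.
- **(C2)** For every $i$, the non-zero columns of $V_i$ are linearly independent.
- **(C3)** For every $b\in\mathcal B_d$, the columns of $V_b$ are orthogonal and have distinct norms.

**Theorem 1** (Gaynanova and Li, 2017). *Let $Z=[Z_1\ \dots\ Z_d]$ be any signal.*

1. *$Z$ has a SLIDE decomposition satisfying (C1).*
2. *All SLIDE decompositions of $Z$ satisfying (C2) have the same structure matrix $S$. Those that also satisfy (C3) have the same $U$ and $V$, up to simultaneous permutations and sign changes of their columns.*

**Remark 1.** The number of components $r$ is not fixed in advance, and its uniqueness is part of the conclusion. Permutations and sign changes preserve (1) and all three conditions, so this ambiguity is unavoidable, and is implicit in the original statement.

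The proof, in Section B.1, gives an explicit form of each part. In part 1, every sparsest decomposition satisfies (C1). In part 2, let $P_i$ be the orthogonal projection onto $\mathrm{col}(Z_i)$, and set

$$M=\sum_{i=1}^d 2^{\,i-1}P_i.\tag{2}$$

Then the columns of $S$ are the binary expansions of the non-zero eigenvalues of $M$, counted with multiplicity. For example, with three views, an eigenvalue $5=1+4$ of multiplicity two means that exactly two components are present in views 1 and 3 and absent from view 2.

Sparsity also connects the two parts. The next result is not needed for Theorem 1.

**Proposition 1.** *Every SLIDE decomposition of $Z$ satisfies $|S|\ge\sum_{i=1}^d\mathrm{rank}(Z_i)$, with equality if and only if (C2) holds. Consequently, if some decomposition of $Z$ satisfies (C2), then the sparsest decompositions are exactly those satisfying (C2).*

Thus, whenever the signal has an identifiable structure in the sense of part 2, the choice made in part 1 recovers it, however ties are broken.

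## 3 Discussion

Both halves of the proof treat all $d$ at once. In the existence argument, $Z=UV^\top$ and $U^\top U=I$ hold from the start and are preserved by rotation, so only (C1) needs an argument. In the identifiability argument, the numbers of components are dimensions of eigenspaces, so no equations have to be solved for them.

The existence proof also yields a finite procedure that does not require finding a sparsest decomposition. Start from any decomposition, and apply the rotation of Section B.1 while (C1) fails. Each rotation lowers $|S|$, so a decomposition with $r$ components needs at most $dr$ rotations. Like the theorem itself, this procedure concerns the exact signal, and says nothing about estimating $S$ from noisy data.

## A Discussion of the Identifiability Conditions

Part 2 of Theorem 1 compares decompositions that each satisfy (C2). This is also the scope of the original proof, whose rank equations use (C2) for the decomposition under consideration. The following example shows that the comparison cannot be extended to all decompositions satisfying (C1).

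Let $d=4$, $p_1=\dots=p_4=1$ and $Z=I\in\mathbb R^{4\times4}$. The decomposition $U=V=I$ has four individual components and satisfies (C1)–(C3). The matrix

$$W=\frac1{\sqrt3}\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}$$

is orthogonal, so $U=V=W$ is another decomposition of $Z$. Its four patterns are distinct, so it satisfies (C1) and (C3). However, each of its components is present in three views, and the two structure matrices differ.

## B Technical Proofs

### B.1 Proof of Theorem 1

*Proof.* **Part 1.** Decompositions exist: let the columns of $U$ be an orthonormal basis of $\mathrm{col}(Z)$, and put $V=Z^\top U$. Since $|S|$ is a non-negative integer, we may choose a sparsest decomposition.

Suppose it violates (C1), so that $V_{i,b}\,c=0$ for some $i,b$ with $b_i=1$ and some unit vector $c$. Take an orthogonal matrix $Q$ with first column $c$, and replace

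$$(U_b,\ V_b)\quad\text{by}\quad(U_bQ,\ V_bQ).$$

This preserves $Z=UV^\top$ and $U^\top U=I$. No zero of $S$ becomes a one, because $V_{k,b}Q=0$ whenever $b_k=0$. At least one entry changes from one to zero, because the first column of $V_{i,b}Q$ is $V_{i,b}\,c=0$. After deleting any components with zero loadings, we have a sparser decomposition, which is a contradiction.

**Part 2.** Take any decomposition satisfying (C2). In $Z_i=UV_i^\top$, the non-zero rows of $V_i^\top$ are those with $s_{ij}=1$, and they form a matrix of full row rank. Hence $\mathrm{col}(Z_i)=\mathrm{span}\{u_j:s_{ij}=1\}$, that is, $P_i=\sum_{b\in\mathcal B_d}b_i\,U_bU_b^\top$. Substituting in (2) gives

$$M=\sum_{b\in\mathcal B_d}m_b\,U_bU_b^\top,\qquad m_b=\sum_{i=1}^d2^{\,i-1}b_i.$$

The integers $m_b$ are positive and distinct, and the columns of $U$ are orthonormal. Therefore

$$\mathrm{col}(U_b)=\ker(M-m_bI)\qquad\text{for every }b\in\mathcal B_d.\tag{3}$$

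The right side depends only on $Z$ and $b$. Its dimension is the number of columns of $S$ equal to $b$, so $S$ is unique.

By (3), $Z$ determines the projection $U_bU_b^\top$, and hence the matrix $A_b=U_bU_b^\top Z=U_bV_b^\top$. If (C3) holds, then

$$A_bA_b^\top=\sum_{j\text{ with pattern }b}\|v_j\|_2^2\,u_ju_j^\top,$$

with positive and distinct coefficients. The eigenspaces of $A_bA_b^\top$ for its non-zero eigenvalues are therefore the lines spanned by these $u_j$. This determines the scores up to order and sign, and $V=Z^\top U$ determines the loadings. $\square$

### B.2 Proof of Proposition 1

*Proof.* Since $Z_i=UV_i^\top$ and $U$ has full column rank, $\mathrm{rank}(V_i)=\mathrm{rank}(Z_i)$. The number of ones in row $i$ of $S$ is the number of non-zero columns of $V_i$. It is at least $\mathrm{rank}(V_i)$, with equality exactly when those columns are linearly independent. Summing over $i$ proves the first claim. If some decomposition attains the bound, then the sparsest decompositions are exactly those that attain it, which proves the second. $\square$
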